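# A WEAK-TO-POINTWISE CONVERGENCE PRINCIPLE FOR FEJÉR-MONOTONE METHODS IN LEBESGUE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Fejér-monotone method in $L^2$ can diverge almost everywhere, and so can the strongly convergent version that Bauschke and Combettes derived from it. We show that, under their assumptions (a solution exists and the operators are coherent), multiplying each step by a suitable function with values arbitrarily close to $1$ produces convergence to a solution both in norm and almost everywhere. At iteration $n$, this function is computed point by point from $O(\log n)$ stored values. The iterates satisfy the maximal and $q$-variation inequalities ($q>2$) of square-integrable martingales. The same rule gives norm and almost everywhere convergence for nonexpansive operators with a fixed point in $L^p$, $1<p<+\infty$. For deterministic black-box methods in $L^2[0,1]$, we prove that neither finite $2$-variation nor almost everywhere convergence to the nearest solution can be guaranteed, and that reaching a solution within $1+\eta$ times the least distance costs a factor of exact order $\log(1/\eta)$ in the maximal inequality.

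**AMS 2020 subject classification.** Primary: 65J15, 47J26; secondary: 42C15, 47H09, 47J40, 90C25.

**Key words.** Almost everywhere convergence, convex feasibility, Fejér-monotonicity, Haugazeau, hysteresis, maximal inequality, proximal point algorithm, relaxation, variation inequality.

## 1 Introduction

Let $(\Omega,\Sigma,\mu)$ be a measure space and let $\mathcal H$ be the real space $L^2(\mu)$, with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. Set $H(x,y)=\{u\in\mathcal H\mid\langle u-y\mid x-y\rangle\le0\}$ and denote by $\mathfrak T$ the class of operators $T\colon\mathcal H\to\mathcal H$ such that $\operatorname{Fix}T\subset H(x,Tx)$ for every $x$. This class contains projectors, resolvents, and subgradient projectors. In 2001, Bauschke and Combettes [3] took the iteration

$$x_{n+1}=x_n+\lambda_n(T_nx_n-x_n),\quad\text{where}\quad T_n\in\mathfrak T\ \text{ and }\ \lambda_n\in[\varepsilon,2-\varepsilon],\tag{1.1}$$

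as a model for Fejér-monotone methods, that is, methods that never increase the distance to any solution. Suppose that $F=\bigcap_{n\ge0}\operatorname{Fix}T_n$ is nonempty and that $(T_n)_{n\ge0}$ has a closedness property called coherence (Definition 4.1). They proved that (1.1) converges weakly to a point in $F$. Following Haugazeau [15], they also proved that the modified iteration

$$x_{n+1}=P_{H(x_0,x_n)\cap H(x_n,T_nx_n)}\,x_0\tag{1.2}$$

converges strongly to the projection $P_Fx_0$. Some modification is needed, since strong convergence fails for the proximal point algorithm [13], alternating projections [16], the Douglas–Rachford algorithm [9], and Cesàro means of firmly nonexpansive iterates [4]. A recent account of both schemes is [11].

The motivation given in [3] comes from fields such as image recovery, mechanics, and control, where the unknown is a function. There one would also like the computed value $x_n(\omega)$ at a given place or time to settle down. Convergence in norm does not ensure this.

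**Example 1.1** By a theorem of Menshov [21], there exist an orthonormal sequence $(\varphi_i)_{i\ge1}$ in $L^2[0,1]$ and $(c_i)_{i\ge1}\in\ell^2$ such that the sums $s_n=\sum_{i=1}^nc_i\varphi_i$ diverge almost everywhere (a.e.). Let $x_0=0$ and let $T_n$ be the projector onto $\{u\mid\langle u\mid\varphi_i\rangle=c_i,\ 1\le i\le n+1\}$. Then $F\neq\varnothing$ and $(T_n)_{n\ge0}$ is coherent. Both (1.1), with $\lambda_n=1$, and (1.2) generate $x_n=s_n$.

The known pointwise convergence theorems for iterations rely on order structure. They concern, for instance, positivity-preserving self-adjoint contractions [24], periodic products of conditional expectations [12], and certain averages built from order-preserving nonlinear maps [27]. The pointwise ergodic theorem fails for general linear contractions of $L^2$ [10], and it fails for the Cesàro means of order-preserving nonexpansive maps [19]. We are not aware of an earlier method that converges a.e. to a fixed point for every nonexpansive operator on $L^2$ that has one. The difficulty is that Fejér-monotonicity constrains only an integral, while the operators may move the error freely from one part of $\Omega$ to another.

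Our main result is a weak-to-pointwise convergence principle. Given $\delta\in\,]0,1/8]$, we replace (1.1) by

$$x_{n+1}=x_n+\theta_n\lambda_n(T_nx_n-x_n),\quad\text{where}\quad\theta_n\colon\Omega\to[1/(1+\delta),1].\tag{1.3}$$

The number $\theta_n(\omega)$ is determined by a fixed scalar rule from the values observed at $\omega$. Under the above assumptions of [3], the iterates converge to a point in $F$ in norm and a.e., and

$$\Big\|\sup_{n\ge0}|x_n-x_0|\Big\|\le\big\|V_q(x_n)_{n\ge0}\big\|\le\frac{C_q}{\sqrt\delta}\,d_F(x_0)\qquad(q>2).\tag{1.4}$$

Here $V_q$ is the pointwise $q$-variation and $C_q$ depends only on $q$. These are the inequalities that Doob and Lépingle [20] established for martingales. No linearity, locality, or positivity is required of the operators.

The scalar rule is the inverse of a Prandtl–Ishlinskii hysteresis operator with growing thresholds, and Proposition 2.3 is a discrete form of the classical energy inequality for such operators [8]. That inequality is related to Moreau's observation that Fejér-monotonicity with respect to a ball bounds the length of an orbit [22]. We pass from oscillations at dyadic scales to variation as in [5] and [20]. As in [1], the integral estimate is obtained from an inequality that holds along each path.

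The scalar rule is analyzed in Section 2 and transferred to $L^p$ in Section 3. Section 4 contains the principle. Section 5 treats best approximation and shows in which respects the principle cannot be improved, and Section 6 is devoted to applications. Throughout, $P_C$ and $d_C$ are the projector onto and the distance to a nonempty closed convex set $C$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. For $\rho\ge0$, we set $\operatorname{soft}_\rho(t)=\operatorname{sign}(t)\max\{|t|-\rho,0\}$. For a finite or infinite real sequence,

$$V_q(x_n)=\sup_{n_0<\dots<n_m}\Big(\sum_{i=1}^m|x_{n_i}-x_{n_{i-1}}|^q\Big)^{1/q}.\tag{1.5}$$

A sequence with finite $q$-variation is a Cauchy sequence. For functions, $V_q$ is taken pointwise.

## 2 A scalar relaxation rule

In this section all sequences are real. Fix $\delta\in\,]0,1/8]$ and set $w_j=1/(j(j+1))$ for $j\ge1$, so that $\sum_{j\ge1}w_j=1$.

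**Algorithm 2.1** *Fix $x_0\in\mathbb R$, and set $r_0=0$ and $(\forall j\ge1)$ $y_{j,0}=x_0$, $\rho_{j,0}=0$. At iteration $n\in\mathbb N$, select $z_n\in\mathbb R$ and proceed as follows.*

Step 1. *Set $r_{n+1}=\max\{r_n,|z_n-x_0|\}$ and*

$$(\forall j\ge1)\quad\rho_{j,n+1}=\begin{cases}2^{-j}r_{n+1}&\text{if }2^{j-1}\le n+1,\\0&\text{otherwise.}\end{cases}\tag{2.1}$$

Step 2. *Let $x_{n+1}$ be the solution $x$ of*

$$x+\delta\sum_{j\ge1}w_j\operatorname{soft}_{\rho_{j,n+1}}(x-y_{j,n})=z_n.\tag{2.2}$$

Step 3. *For every $j\ge1$, set $\Delta_{j,n}=\operatorname{soft}_{\rho_{j,n+1}}(x_{n+1}-y_{j,n})$ and $y_{j,n+1}=y_{j,n}+\Delta_{j,n}$.*

One may picture $x_n$ as a unit mass, tied to a mass $\delta w_j$ at $y_{j,n}$ by a string of length $\rho_{j,n}$. An oscillation wider than twice this length must drag the $j$th mass, and dragging dissipates energy.

**Proposition 2.2** *Algorithm 2.1 is well defined, and the following hold for all $n\in\mathbb N$ and $j\ge1$.*

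(i) *$|x_n-y_{j,n}|\le\rho_{j,n}\le\rho_{j,n+1}$. If $\Delta_{j,n}\ne0$, then $x_{n+1}-y_{j,n+1}=\rho_{j,n+1}\operatorname{sign}\Delta_{j,n}$.*

(ii) *$x_{n+1}=x_n+\theta_n(z_n-x_n)$ for some $\theta_n\in[1/(1+\delta),1]$, and $|z_n-x_{n+1}|\le\delta|x_{n+1}-x_n|$.*

(iii) *$x_n$ and $y_{j,n}$ lie in $[x_0-r_n,x_0+r_n]$.*

*Proof.* We argue by induction. Item (i) follows from (2.1) and Step 3. Write (2.2) as $x+\psi(x)=z_n$. By (iii) at stage $n$, the series defining $\psi$ converges. The function $\psi$ is nondecreasing and $\delta$-Lipschitz, so the equation has a unique solution. Since $\psi(x_n)=0$ by (i), we have $z_n-x_{n+1}=\psi(x_{n+1})=t(x_{n+1}-x_n)$ for some $t\in[0,\delta]$. This gives (ii) with $\theta_n=1/(1+t)$. Finally, $x_{n+1}$ lies between $x_n$ and $z_n$, and $y_{j,n+1}$ lies between $y_{j,n}$ and $x_{n+1}$. This gives (iii) at stage $n+1$. □

By (i), $y_{j,n}=x_n$ whenever $2^{j-1}>n$. Hence only $O(\log n)$ numbers are stored, and (2.2) is a piecewise affine equation with $O(\log n)$ breakpoints.

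For the rest of this section, fix $p\in\,]1,+\infty[$ and set $s=\max\{p,2\}$. The algorithm does not depend on $p$. We measure dissipation by

$$e_n=\sum_{j\ge1}w_j\,\rho_{j,n+1}^{\,s-1}\,|\Delta_{j,n}|\quad\text{and}\quad a_N=\Big(\sum_{n=0}^{N-1}e_n\Big)^{1/s}.\tag{2.3}$$

**Proposition 2.3** *Take $u\in\mathbb R$ and set $g_k=|z_k-u|^p-|x_k-u|^p$. Then:*

(i) *If $m\ge n$, then $|x_m-u|^p\le(1+\delta)|x_n-u|^p+\sum_{k=n}^{m-1}g_k$.*

(ii) *There is $\kappa_p>0$, depending only on $p$, such that, if $R>0$ and $R\ge|x_0-u|+r_N$, then*

$$\kappa_p\,\delta\,R^{p-s}a_N^s\le(1+\delta)|x_0-u|^p+\sum_{k=0}^{N-1}g_k.\tag{2.4}$$

*Proof.* Set $\Phi(t)=|t-u|^p$, fix $n$, and put $h_j=y_{j,n}-x_n$. For $k\ge n$, define

$$\Pi_k=\Phi(x_k)+\delta\sum_{j\ge1}w_j\Phi(y_{j,k}-h_j).\tag{2.5}$$

Then $\Pi_n=(1+\delta)\Phi(x_n)$. By (2.2), $z_k-x_{k+1}=\delta\sum_jw_j\Delta_{j,k}$. The convexity of $\Phi$ therefore yields

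$$\begin{aligned}\Pi_k+g_k-\Pi_{k+1}&\ge\Phi'(x_{k+1})(z_k-x_{k+1})-\delta\sum_{j\ge1}w_j\Phi'(y_{j,k+1}-h_j)\Delta_{j,k}\\&=\delta\sum_{j\ge1}w_j\Delta_{j,k}\big(\Phi'(x_{k+1})-\Phi'(y_{j,k+1}-h_j)\big).\end{aligned}\tag{2.6}$$

If $\Delta_{j,k}\neq0$, Proposition 2.2(i) gives

$$x_{k+1}-(y_{j,k+1}-h_j)=\rho_{j,k+1}\operatorname{sign}\Delta_{j,k}+h_j\quad\text{and}\quad|h_j|\le\rho_{j,k+1}.\tag{2.7}$$

Since $\Phi'$ is increasing, every term of the last sum in (2.6) is nonnegative.

(i): Sum (2.6) over $n\le k<m$ and use $\Pi_m\ge\Phi(x_m)$.

(ii): Take $n=0$, so that $h_j=0$. For $t$ and $t'$ in $[u-R,u+R]$,

$$|\Phi'(t)-\Phi'(t')|\ge\kappa_pR^{p-s}|t-t'|^{s-1},\tag{2.8}$$

where $\kappa_p=p(p-1)$ if $p\le2$ and $\kappa_p=2^{2-p}p$ if $p\ge2$. By Proposition 2.2(iii) and (2.7), the right-hand side of (2.6) is thus at least $\kappa_p\delta R^{p-s}e_k$ for $k<N$. Sum over $k$ and use $\Pi_N\ge0$. □

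Next, we show that dissipation controls the oscillations of the orbit.

**Proposition 2.4** *For every $N\in\mathbb N$:*

(i) *$r_N\le12a_N$.*

(ii) *If $q>s$, then $V_q(x_n)_{0\le n\le N}\le Ca_N$, where $C$ depends only on $s$ and $q$.*

*Proof.* (i): Set $M_n=\max_{k\le n}|y_{1,k}-x_0|$, so that $M_n\le r_n$. If $r_{n+1}>r_n$, then Proposition 2.2 gives

$$|z_n-x_0|=r_{n+1},\qquad|z_n-x_{n+1}|\le2\delta r_{n+1}\le\frac{r_{n+1}}4,\qquad|x_{n+1}-y_{1,n+1}|\le\frac{r_{n+1}}2,\tag{2.9}$$

whence $M_{n+1}\ge r_{n+1}/4$. By induction, $r_n\le4M_n$ for every $n$. Keeping only the term $j=1$ in (2.3), we get

$$e_n\ge2^{-s}M_{n+1}^{s-1}(M_{n+1}-M_n)\ge2^{-s}(M_{n+1}^s-M_n^s)/s.\tag{2.10}$$

Hence $M_N\le2s^{1/s}a_N\le3a_N$, which proves (i).

(ii): Consider a family of index intervals $[k,l]\subset[0,N]$ with disjoint interiors and nonzero increments $D=|x_l-x_k|$. Since $D\le2r_l$, each interval determines an integer $j\ge2$ such that

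$$2^{2-j}r_l<D\le2^{3-j}r_l.\tag{2.11}$$

We split the family into three groups and bound the sum of the numbers $D^q$ in each.

The first group consists of the intervals with $r_l>2r_k$. From one such interval to the next, $r_l$ at least doubles. Their contribution is therefore at most $2(2r_N)^q$.

The second group consists of the remaining intervals with $k<2^j$. For each $j$ there are at most $2^j$ of them. Their contribution is at most $\sum_{j\ge2}2^j(2^{3-j}r_N)^q\le(8r_N)^q$.

In the third group, $r_l\le2r_k$ and $k\ge2^j$. For $k\le n<l$, (2.1) and (2.11) give $\rho_{j,n+1}\ge2^{-j-1}r_l\ge D/16$. Moreover,

$$\sum_{n=k}^{l-1}|\Delta_{j,n}|\ge|y_{j,l}-y_{j,k}|\ge D-2^{1-j}r_l\ge D/2.\tag{2.12}$$

Hence $\sum_{n=k}^{l-1}e_n\ge w_j(D/16)^s$ and, by (2.11),

$$D^q\le16^sj(j+1)\big(2^{3-j}r_N\big)^{q-s}\sum_{n=k}^{l-1}e_n.\tag{2.13}$$

Since $\sup_jj(j+1)2^{-j(q-s)}<+\infty$, the third group contributes at most a constant times $r_N^{q-s}a_N^s$. We conclude by (i). □

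Combining the two propositions gives the inequality on which the paper rests.

**Theorem 2.5** *Let $q>s$. There is a constant $C_{p,q}$, depending only on $p$ and $q$, such that every orbit of Algorithm 2.1 satisfies, for all $u\in\mathbb R$ and $N\in\mathbb N$,*

$$\big(V_q(x_n)_{0\le n\le N}\big)^p\le\frac{C_{p,q}}\delta\Big(3|x_0-u|^p+\sum_{n=0}^{N-1}\big(|z_n-u|^p-|x_n-u|^p\big)\Big).\tag{2.14}$$

*Proof.* Let $E\ge0$ be the right-hand side of (2.4). If $a_N>|x_0-u|$, Proposition 2.4(i) allows us to take $R=13a_N$ in (2.4). Since $0\le s-p<1$, we get $a_N^p\le13E/(\kappa_p\delta)$. In all cases, therefore, $a_N^p\le|x_0-u|^p+13E/(\kappa_p\delta)$. Now apply Proposition 2.4(ii). □

## 3 Pointwise relaxation in Lebesgue spaces

Fix $p\in\,]1,+\infty[$ and $\delta\in\,]0,1/8]$.

**Algorithm 3.1** *Fix $x_0\in L^p(\mu)$. At iteration $n\in\mathbb N$, select $z_n\in L^p(\mu)$. For every $\omega\in\Omega$, compute $x_{n+1}(\omega)$ by Algorithm 2.1 from $x_0(\omega)$ and $z_0(\omega),\dots,z_n(\omega)$.*

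The function $z_n$ is the next iterate proposed by some underlying method, and it may depend on the past in any way. For $t\in\mathbb R$, we have $x_{n+1}(\omega)\le t$ exactly when the left-hand side of (2.2) at $x=t$ is at least $z_n(\omega)$. Hence, by induction, all the functions involved are measurable. Proposition 2.2(ii) then shows that $x_{n+1}\in L^p(\mu)$.

**Theorem 3.2** *Let $(x_n)_{n\ge0}$ be an arbitrary orbit of Algorithm 3.1. Then:*

(i) *For every $u\in L^p(\mu)$ and all $m\ge n$,*

$$\|x_m-u\|_p^p+\sum_{k=n}^{m-1}\big(\|x_k-u\|_p^p-\|z_k-u\|_p^p\big)\le(1+\delta)\|x_n-u\|_p^p.\tag{3.1}$$

(ii) *Suppose that $\sigma=\sup_{N\ge0}\sum_{n<N}(\|z_n-u\|_p^p-\|x_n-u\|_p^p)<+\infty$ for some $u\in L^p(\mu)$. Then, for every $q>\max\{p,2\}$,*

$$\big\|V_q(x_n)_{n\ge0}\big\|_p^p\le\frac{C_{p,q}}\delta\big(3\|x_0-u\|_p^p+\sigma\big).\tag{3.2}$$

*Moreover, $(x_n)_{n\ge0}$ and $(z_n)_{n\ge0}$ converge a.e. and in $L^p(\mu)$ to a common limit.*

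*Proof.* (i): Integrate Proposition 2.3(i). (ii): Integrate (2.14) and apply the monotone convergence theorem to get (3.2). Thus $V=V_q(x_n)_{n\ge0}$ is finite a.e., and $(x_n)_{n\ge0}$ converges a.e. Since $|x_n|\le|x_0|+V\in L^p(\mu)$, it also converges in $L^p(\mu)$. The assertions on $(z_n)_{n\ge0}$ follow from $|z_n-x_{n+1}|\le\delta|x_{n+1}-x_n|$. □

**Remark 3.3** If no proposed step increases the distance to $u$, then $\sigma=0$. Summable violations of this property are also allowed in (ii). The estimates apply to finite orbits too, since these can be continued with $z_n=x_n$.

## 4 The weak-to-pointwise convergence principle

We return to $\mathcal H=L^2(\mu)$. Since Theorem 3.2 provides convergence, a further hypothesis is needed only to identify the limit.

**Definition 4.1** *Let $(T_n)_{n\ge0}$ lie in $\mathfrak T$, let $F=\bigcap_{n\ge0}\operatorname{Fix}T_n$, and consider the bounded sequences $(v_n)_{n\ge0}$ in $\mathcal H$ such that*

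$$\sum_{n\ge0}\|v_{n+1}-v_n\|^2<+\infty\quad\text{and}\quad\sum_{n\ge0}\|v_n-T_nv_n\|^2<+\infty.\tag{4.1}$$

*The sequence $(T_n)_{n\ge0}$ is* coherent *[3, Def. 4.1] if all weak cluster points of such sequences lie in $F$. It is* norm-coherent *if all strong limits of such sequences lie in $F$.*

Every coherent sequence is norm-coherent.

**Algorithm 4.2** *Fix $\varepsilon\in\,]0,1]$, $\delta\in\,]0,1/8]$, and $x_0\in\mathcal H$. At iteration $n\in\mathbb N$, select $T_n\in\mathfrak T$ and $\lambda_n\in[\varepsilon,2-\varepsilon]$, set $z_n=x_n+\lambda_n(T_nx_n-x_n)$, and compute $x_{n+1}$ as in Algorithm 3.1.*

By Proposition 2.2(ii), this iteration has the form (1.3).

**Theorem 4.3** *Let $(x_n)_{n\ge0}$ be an orbit of Algorithm 4.2 for which $F=\bigcap_{n\ge0}\operatorname{Fix}T_n\ne\varnothing$. Then:*

(i) *$(x_n)_{n\ge0}$ and $(z_n)_{n\ge0}$ converge a.e. and in norm to some $x\in\mathcal H$. For every $q>2$, (1.4) holds with a constant $C_q$ that depends only on $q$.*

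(ii) *For every $u\in F$ and all $m\ge n$,*

$$\|x_m-u\|^2+\varepsilon\sum_{k=n}^{m-1}\|x_k-T_kx_k\|^2\le(1+\delta)\|x_n-u\|^2.\tag{4.2}$$

(iii) *If $(T_n)_{n\ge0}$ is norm-coherent, in particular if it is coherent, then $x\in F$.*

(iv) *If there is $\kappa>0$ such that $d_F(x_n)\le\kappa\|x_n-T_nx_n\|$ for every $n$, then $x\in F$ and $\|x_n-x\|\to0$ at a linear rate.*

*Proof.* Take $u\in F$. Since $u\in H(x_n,T_nx_n)$ and $\lambda_n(2-\lambda_n)\ge\varepsilon$,

$$\|z_n-u\|^2\le\|x_n-u\|^2-\varepsilon\|x_n-T_nx_n\|^2.\tag{4.3}$$

Thus (i) follows from Theorem 3.2(ii) with $\sigma=0$, upon minimizing over $u\in F$, and (ii) follows from (3.1).

(iii): By (4.2) and the inequality $\|x_{n+1}-x_n\|\le2\|x_n-T_nx_n\|$, the orbit satisfies (4.1).

(iv): Set $\tau_n=\sum_{k\ge n}d_F(x_k)^2$ and $K=1+2\kappa^2/\varepsilon$. By (4.2), $\tau_n\le Kd_F(x_n)^2=K(\tau_n-\tau_{n+1})$. Hence $d_F(x_n)^2\le(1-1/K)^n\tau_0$. Letting $m\to+\infty$ in (4.2) with $u=P_Fx_n$ gives $\|x-x_n\|\le3d_F(x_n)$. □

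**Remark 4.4 (The weak-to-pointwise convergence principle)** Whenever the hypotheses of [3, Thm. 4.2(i)] guarantee weak convergence of a method in $L^2(\mu)$, passing its steps through Algorithm 2.1 gives convergence to a solution in norm and a.e. Each iteration still uses one evaluation of $T_n$. By (3.1), bounds obtained by telescoping squared distances are preserved up to the factor $1+\delta$.

**Remark 4.5** The constant in (1.4) depends neither on the operators nor on $\mu$, so it is the same for a problem and for discretizations that satisfy the hypotheses. For instance, the set of points $\omega$ at which $(x_n(\omega))_{n\ge0}$ makes $K$ successive moves of size at least $\alpha$ has measure at most $C_q^2d_F(x_0)^2/(\delta\alpha^2K^{2/q})$.

**Remark 4.6** Vector fields are covered by replacing $\Omega$ with $\Omega\times\{1,\dots,N\}$. Suppose next that the operators $T_n$ act on a closed subspace of $\mathcal H$ with projector $P$. Then $T_nP\in\mathfrak T$ and $\operatorname{Fix}T_nP=\operatorname{Fix}T_n$. Norm-coherence is preserved because $\|v-T_nPv\|^2=\|v-Pv\|^2+\|Pv-T_nPv\|^2$. With $\lambda_n=1$, the points $z_n$ lie in the subspace. For a Sobolev space $H^1$, embedded by $v\mapsto(v,\nabla v)$, we thus obtain a.e. convergence of the functions $z_n$ and of their gradients.

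## 5 Best approximation and the limits of the principle

Unlike (1.2), Algorithm 4.2 need not converge to $P_Fx_0$. We show that $P_Fx_0$ can be approached as closely as desired at a logarithmic cost, and that this cost is unavoidable.

### 5.1 Nearly best approximations

The next method uses the nested half-space approximations of [25] and [2] to decide when to restart.

**Algorithm 5.1** *Fix $\eta\in\,]0,1/2]$ and $x_0\in\mathcal H$. Set $C_0=\mathcal H$ and $a=x_0$, and start Algorithm 4.2 at $x_0$ with $\delta=1/8$ and $\lambda_n=1$. At iteration $n$, select $T_n\in\mathfrak T$ and set*

$$C_{n+1}=C_n\cap H(x_n,T_nx_n)\quad\text{and}\quad\pi_{n+1}=P_{C_{n+1}}x_0.\tag{5.1}$$

*If $\|\pi_{n+1}-x_0\|^2>(1+\eta^2/2)\|a-x_0\|^2$, set $a=x_{n+1}=\pi_{n+1}$ and start Algorithm 4.2 afresh at this point. Otherwise, let $x_{n+1}$ be the next iterate of the current run.*

**Theorem 5.2** *Suppose that $(T_n)_{n\ge0}$ is norm-coherent and that $F\ne\varnothing$. Then the orbit of Algorithm 5.1 converges a.e. and in norm to a point $x\in F$ and, for an absolute constant $C$,*

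$$\|x-x_0\|\le(1+\eta)d_F(x_0)\quad\text{and}\quad\Big\|\sup_{n\ge0}|x_n-x_0|\Big\|\le C\log(1/\eta)\,d_F(x_0).\tag{5.2}$$

*Proof.* Set $d=d_F(x_0)$, $\pi_0=x_0$, and $t_n=\|\pi_n-x_0\|^2$. Since $F\subset C_m\subset C_n$ for $m\ge n$,

$$\|\pi_m-\pi_n\|^2\le t_m-t_n\quad\text{and}\quad t_m\le d^2.\tag{5.3}$$

Hence $(\pi_n)_{n\ge0}$ converges strongly to some $\pi\in\bigcap_nC_n$, and there are finitely many restarts. Let $a_0=x_0,a_1,\dots,a_L$ be the starting points of the runs, and put $a_{L+1}=\pi$ and $\tau_i=\|a_i-x_0\|^2$. The point $a_{i+1}$ lies in every half-space $H(x_n,T_nx_n)$ generated during run $i$. Thus no step proposed in that run increases the distance to $a_{i+1}$.

By Theorem 4.3(i)–(ii) applied to the last run, the orbit converges a.e. and in norm to some $x$, and it satisfies (4.1). Hence $x\in F$. As no further restart occurs, (5.3) gives $\|\pi-a_L\|^2\le\eta^2d^2/2$. By (3.1), $\|x-\pi\|\le\eta d$, and the first inequality in (5.2) follows.

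Let $m_i$ be the pointwise supremum of $|x_n-a_i|$ over run $i$. By (3.2) and (5.3), $\|m_i\|^2\le C'(\tau_{i+1}-\tau_i)$ for an absolute constant $C'$. Therefore $\|\max_im_i\|^2\le C'd^2$.

It remains to bound $\max_{i\le L}|a_i-x_0|$, for which we use the Rademacher–Menshov argument [17, Ch. 8]. Set $N=\lceil2/\eta^2\rceil$ and take $0\le k<l\le L$ with $l-k\le N$. For $k\le i\le l$, the binary expansion of $i-k$ expresses $a_i-a_k$ as a sum of increments $a_{k+(h+1)2^\nu}-a_{k+h2^\nu}$, with at most one for each $\nu\le\log_2N$. For fixed $\nu$, the squared norms of all such increments within $[k,l]$ add up to at most $\tau_l$, by (5.3). Consequently,

$$\Big\|\max_{k\le i\le l}|a_i-a_k|\Big\|\le(1+\log_2N)\sqrt{\tau_l}.\tag{5.4}$$

The restart rule gives $\tau_{i-N}\le\tau_i/2$ for $N\le i\le L$. Divide $[0,L]$ into blocks of length $N$, starting from $L$, and add the estimates (5.4). The total is at most $(1+\log_2N)\,d\sum_{b\ge0}2^{-b/2}$. □

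### 5.2 Lower bounds

In this subsection $\mathcal H=L^2[0,1]$ and $x_0=0$. Let $\mathfrak P\subset\mathfrak T$ be the class of operators $\operatorname{prox}_f=(\mathrm{Id}+\partial f)^{-1}$, where $f\colon\mathcal H\to\mathbb R$ is continuous and convex and its minimizers form a nonempty affine subspace.

**Definition 5.3** *A* black-box method *is a deterministic rule that, for every $n\in\mathbb N$, produces an iterate $x_n$ and a query point $v_n$ as arbitrary functions of the previous answers $Tv_0,\dots,Tv_{n-1}$.*

With $T_n=T$ and $\lambda_n=1$, the iterations (1.1) and (1.2) and Algorithms 4.2 and 5.1 are black-box methods. So is Halpern's iteration [14]. Besides the series of Example 1.1, we use two classical facts.

- There is $c>0$ such that, for every $N\ge2$, there exist orthonormal $\varphi_1,\dots,\varphi_N$ in $\mathcal H$ and coefficients with $\sum_{i\le N}c_i^2=1$ whose partial sums satisfy $\|\max_{k\le N}|s_k|\|\ge c\log N$ [17, Ch. 8], [21].
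- Brownian motion has, almost surely, infinite $2$-variation on every nondegenerate interval, the supremum being taken over all partitions [26].

The next lemma is a resisting oracle construction in the sense of [23]. In it, $\varrho(x,y)$ denotes either $\|x-y\|$ or $\int_0^1\min\{1,|x-y|\}$. The latter metrizes convergence in measure, and in both cases $\varrho(x,y)\le\|x-y\|$.

**Lemma 5.4** *Suppose that a black-box method $\varrho$-converges to a point in $\operatorname{Fix}T$ for every $T\in\mathfrak P$. Let $G$ be a closed subspace of infinite codimension, let $\beta>0$, and set $B=\{b\in G^\perp\mid\|b\|\le\beta\}$. Let nonempty closed affine subspaces $G\supset F_0\supset F_1\supset\cdots$ be chosen successively. Then one can respond to each $F_k$ with a point $u_k\in F_k$, on which the later choices may depend, so that:*

(i) *For each $k$, there exist $T\in\mathfrak P$ and $b_k\in B$ such that $\operatorname{Fix}T=F_k+b_k$ and the orbit $\varrho$-converges to $u_k+b_k$.*

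(ii) *If $\bigcap_kF_k\ne\varnothing$, there exist $T\in\mathfrak P$, $b\in B$, and $n_0<n_1<\cdots$ such that $\operatorname{Fix}T=\bigcap_kF_k+b$ and the orbit satisfies $\varrho(x_{n_k},u_k+b)\le2^{1-k}\beta$ for every $k$. In particular, $\sum_k|x_{n_k}-u_k-b|<+\infty$ a.e.*

*Proof.* Let $(\psi_n)_{n\ge0}$ be an orthonormal basis of $G^\perp$ and set $f_{-1}=0$. Suppose that the query $v_n$ is made while $F_k$ is the current subspace. Choose $\beta_n\in\{0,2^{-n-1}\beta\}$ different from $\langle v_n\mid\psi_n\rangle$, and set

$$A_n=F_k+\{b\in G^\perp\mid\langle b\mid\psi_i\rangle=\beta_i,\ 0\le i\le n\},\qquad f_n=\max\{f_{n-1},\alpha_nd_{A_n}^2\}.\tag{5.5}$$

Here $\alpha_n\in\,]0,1]$ is so small that $f_n=f_{n-1}$ at all previous answers. We answer $v_n'=\operatorname{prox}_{f_n}v_n$.

The sets $A_n$ decrease, so $0\le f_n\le d_{A_n}^2$ and $\partial f_n=\{0\}$ on $A_n$. If $v_n'$ belonged to $A_n$, we would get $v_n=v_n'\in A_n$, contrary to the choice of $\beta_n$. Hence $f_n(v_n')>0$, and the later coefficients $\alpha_m$ can be chosen as required.

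Whenever $A=\bigcap_nA_n\ne\varnothing$, the function $f=\sup_nf_n$ is convex and satisfies $0\le f\le d_A^2$. It is therefore continuous, and it vanishes exactly on $A$. Since $f\ge f_n$ with equality at $v_n'$, we have $\operatorname{prox}_fv_n=v_n'$. Thus the run is the orbit of the method for $\operatorname{prox}_f\in\mathfrak P$.

Set $n_{-1}=0$ and let $F_k$ become current at query $n_{k-1}$. If it stayed current forever, we would have $A=F_k+b_k$ with $b_k\in B$, and the orbit would converge to a point $u_k+b_k$ with $u_k\in F_k$. This defines $u_k$ and proves (i). Follow that run up to an index $n_k>n_{k-1}$ such that $\varrho(x_{n_k},u_k+b_k)\le2^{-k}\beta$, and then pass to $F_{k+1}$. This does not change $x_{n_k}$. In the resulting infinite run, $A=\bigcap_kF_k+b$ with $b=\sum_n\beta_n\psi_n$. The first $n_k$ coordinates of $b$ and $b_k$ agree, so $\|b-b_k\|\le2^{-k}\beta$. This proves (ii). □

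**Theorem 5.5** *Consider a black-box method in $L^2[0,1]$.*

(i) *If it converges in measure to $P_{\operatorname{Fix}T}\,0$ for every $T\in\mathfrak P$, then it diverges a.e. for some $T\in\mathfrak P$.*

(ii) *Let $\eta\in\,]0,1/2]$. Suppose that, for every $T\in\mathfrak P$, it converges in norm to a point $x\in\operatorname{Fix}T$ with $\|x\|\le(1+\eta)d_{\operatorname{Fix}T}(0)$. Then, for some $T\in\mathfrak P$ and an absolute constant $c'>0$,*

$$\Big\|\sup_{n\ge0}|x_n|\Big\|\ge c'\log(1/\eta)\,d_{\operatorname{Fix}T}(0)>0.\tag{5.6}$$

(iii) *If it converges in measure to a point in $\operatorname{Fix}T$ for every $T\in\mathfrak P$, then $V_2(x_n)_{n\ge0}=+\infty$ a.e. for some $T\in\mathfrak P$.*

*Proof.* In (i) and (ii), let $G$ be the subspace of functions of period $1/2$. Composing with the measure-preserving map $t\mapsto2t\pmod 1$, we may assume that Menshov's functions $\varphi_i$ lie in $G$. Set $F_k=\{u\in G\mid\langle u\mid\varphi_i\rangle=c_i,\ 1\le i\le k\}$. For $b\in G^\perp$, the projection of $0$ onto $F_k+b$ is $s_k+b$.

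(i): Use the series of Example 1.1. Lemma 5.4(i) forces $u_k=s_k$. Hence the subsequence $(x_{n_k})_{k\ge0}$ in Lemma 5.4(ii) diverges a.e.

(ii): Use the finite system with $N=\lfloor1/\eta\rfloor$, and set $F_k=F_N$ for $k>N$. Apply Lemma 5.4 with the norm distance and $\beta=\sqrt\eta$. For $1\le k\le N$,

$$\|u_k-s_k\|^2=\|u_k+b_k\|^2-\|s_k+b_k\|^2\le3\eta\|s_k+b_k\|^2\le6\eta.\tag{5.7}$$

The orbit in Lemma 5.4(ii) thus satisfies $\|x_{n_k}-s_k\|\le5\sqrt\eta$ for these $k$. It follows that $\|\max_{1\le k\le N}|x_{n_k}-s_k|\|\le5$. Hence $M=\|\sup_n|x_n|\|$ is at least $c\log N-5$. Moreover, $1\le d_{\operatorname{Fix}T}(0)\le\sqrt2$, and so $M\ge1$. Therefore $6M\ge c\log N$, which yields (5.6).

(iii): Let $W$ be a Brownian motion. By continuity of its paths, each interval $[1-2^{-m},1-2^{-m-1}]$ contains a finite grid on which the $2$-variation of $W$ exceeds $m$ with probability at least $1-2^{-m}$. List all the grid points as $0=t_0<t_1<\cdots$ and set $c_k=\sqrt{t_k-t_{k-1}}$. Then $\sum_kc_k^2\le1$ and $V_2(W_{t_k})_{k\ge0}=+\infty$ almost surely.

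Let $G$ be the closed span of an infinite sequence of independent standard Gaussian variables on $[0,1]$, chosen so that $G$ has infinite codimension. Take $F_0=G$. For $k\ge1$, choose a unit vector $\varphi_k\in G$ orthogonal to $u_0,\dots,u_{k-1}$ and to $\varphi_1,\dots,\varphi_{k-1}$, and set $F_k=\{u\in F_{k-1}\mid\langle u\mid\varphi_k\rangle=c_k\}$. Then $\sum_kc_k\varphi_k\in\bigcap_kF_k$, and the partial sums $(s_k)$ have the law of $(W_{t_k})$. Each $h_k=u_k-s_k$ lies in $G$ and is orthogonal to every $\varphi_i$. Hence $(h_k)$ is independent of $(\varphi_i)$.

For a fixed real sequence $(\xi_k)$, the two events $\{V_2(\xi_k\pm s_k)<+\infty\}$ have the same probability. Their intersection is null because $V_2(s_k)=+\infty$ a.e. They are tail events of $(\varphi_i)$, so both are null by Kolmogorov's zero-one law. By Fubini's theorem, $V_2(u_k)=+\infty$ a.e. Lemma 5.4(ii) transfers this property to $(x_{n_k})_{k\ge0}$. □

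By (i), the iteration (1.2) diverges a.e. even for a single proximity operator. By (ii) and (iii), neither the logarithm in (5.2) nor the range $q>2$ in (1.4) can be improved. The factor $1+\delta$ in (4.2) cannot be replaced by $1$ either.

**Corollary 5.6** *No black-box method in $L^2[0,1]$ is, for every $T\in\mathfrak P$, both Fejér-monotone with respect to $\operatorname{Fix}T$ and a.e. convergent to a point in $\operatorname{Fix}T$.*

*Proof.* Let $x$ be the limit of such a method and set $\pi=P_{\operatorname{Fix}T}\,0$. By Fatou's lemma, $\|x-u\|\le\|u\|$ for every $u\in\operatorname{Fix}T$. Taking $u=\pi-t(x-\pi)$ gives $(1+2t)\|x-\pi\|^2\le\|\pi\|^2$ for every $t>0$. Hence $x=\pi$ for every $T\in\mathfrak P$, which contradicts Theorem 5.5(i). □

## 6 Applications

In this section $\mu$ is again arbitrary, $I$ is a countable set, and $\mathrm i\colon\mathbb N\to I$ takes each value infinitely often. In contrast with [3, Section 5], no bound is imposed on the time between two activations of an index.

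### 6.1 Projection and subgradient methods

Let $(f_i)_{i\in I}$ be continuous convex functions on $\mathcal H$ and let $g_i$ be a selection of $\partial f_i$. Suppose that $S=\{x\mid(\forall i\in I)\ f_i(x)\le0\}$ is nonempty. The subgradient projector $G_i$ maps $x$ to $x-f_i(x)g_i(x)/\|g_i(x)\|^2$ if $f_i(x)>0$, and to $x$ otherwise.

**Corollary 6.1** *Every orbit of Algorithm 4.2 with $T_n=G_{\mathrm i(n)}$ converges a.e. and in norm to a point in $S$, and it satisfies (1.4) with $F=S$.*

*Proof.* By [3, Prop. 2.3], $T_n\in\mathfrak T$ and $F=S$. Let $(v_n)_{n\ge0}$ satisfy (4.1) and converge strongly to $v$, and fix $i\in I$. Since $\partial f_i$ is bounded near $v$, we have $f_i(v_n)\le\|g_i(v_n)\|\,\|v_n-G_iv_n\|\to0$ along the indices with $\mathrm i(n)=i$. Hence $f_i(v)\le0$. Thus $(T_n)_{n\ge0}$ is norm-coherent and Theorem 4.3 applies. □

For $f_i=d_{S_i}$, where $S_i$ is closed and convex, we have $G_i=P_{S_i}$. Corollary 6.1 then concerns Bregman's method [6] with the sets visited in any order. Without pointwise relaxation, norm convergence can fail for two convex sets visited alternately [16] and for three subspaces visited irregularly [18].

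### 6.2 Zeros of monotone operators

**Corollary 6.2** *Let $A\colon\mathcal H\to2^{\mathcal H}$ be maximal monotone with $A^{-1}0\ne\varnothing$, and let $(\gamma_n)_{n\ge0}$ be positive numbers with $\sum_n\gamma_n=+\infty$. Then every orbit of Algorithm 4.2 with $T_n=(\mathrm{Id}+\gamma_nA)^{-1}$ and $\lambda_n=1$ converges a.e. and in norm to a zero of $A$.*

*Proof.* By Theorem 4.3(i), $(x_n)_{n\ge0}$ and $(z_n)_{n\ge0}$ converge in both senses to some $x$. Take $u\in\mathcal H$ and $u^*\in Au$. Since $x_n-z_n\in\gamma_nAz_n$,

$$\|x_n-u\|^2-\|z_n-u\|^2\ge2\langle x_n-z_n\mid z_n-u\rangle\ge2\gamma_n\langle u^*\mid z_n-u\rangle.\tag{6.1}$$

By (3.1), the partial sums of the left-hand side are bounded above. As $\sum_n\gamma_n=+\infty$, this forces $\langle u^*\mid x-u\rangle\le0$. Maximality gives $0\in Ax$. □

**Remark 6.3** The classical weak convergence theorem for a general maximal monotone operator assumes $\sum_n\gamma_n^2=+\infty$ [7]. If $A$ is the rotation by a right angle in the plane and $\gamma_n=1/(n+1)$, the unmodified iterates from $x_0\neq0$ do not converge.

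### 6.3 Nonexpansive operators in $L^p$

**Corollary 6.4** *Let $1<p<+\infty$ and let $(R_i)_{i\in I}$ be nonexpansive operators from $L^p(\mu)$ into itself with a common fixed point $u$. Then every orbit of Algorithm 3.1 with $z_n=R_{\mathrm i(n)}x_n$ converges a.e. and in $L^p(\mu)$ to a common fixed point. It satisfies (3.2) with $\sigma=0$ for every $q>\max\{p,2\}$.*

*Proof.* Since $\|z_n-u\|_p\le\|x_n-u\|_p$, Theorem 3.2(ii) applies with $\sigma=0$. Let $x$ be the common limit of $(x_n)_{n\ge0}$ and $(z_n)_{n\ge0}$. Passing to the limit in $z_n=R_ix_n$ along the indices with $\mathrm i(n)=i$ gives $x=R_ix$. □
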